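\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\swapnumbers
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\sig}{{\sigma}}
\newcommand{\del}{{\delta}}
\newcommand{\ve}{{\varepsilon}}

\begin{document}
\title[A short proof of a non-uniform Berry-Esseen theorem]{A short proof of
Hafouta's non-uniform Berry-Esseen theorem for weakly dependent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Hafouta's non-uniform Berry-Esseen
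theorem. For centered random variables with standard deviations $\sig_n\to\infty$,
the theorem bounds the error in the normal approximation by
$C\sig_n^{-1}(1+|x|)^{-m}$, provided that the derivatives of orders $3,\dots,m+1$
of the logarithmic characteristic function obey the growth condition of Dolgopyat
and Hafouta. We place the distribution function between the primitives of two signed
densities and compare these with the normal density by Fourier inversion. Neither
Edgeworth polynomials nor an inequality of Esseen type is needed. A few more lines
show that, under the same condition, $m$ can be replaced by any power below $m+1$.
Powers above $m+1$ are in general impossible.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Berry-Esseen theorems}
Consider centered random variables $S_n$ whose standard deviations $\sig_n$ tend to
infinity, and write $\Phi$ and $\varphi$ for the standard normal distribution
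function and density. A Berry-Esseen theorem for $W_n=S_n/\sig_n$ is the estimate
$$
\sup_{x\in\bbR}\left|\bbP(W_n\leq x)-\Phi(x)\right|=O(\sig_n^{-1}).
$$
Such estimates originate in the work of Berry \cite{Berry} and Esseen \cite{Ess} on
independent summands. They were later extended to many homogeneous Markov chains and
chaotic dynamical systems (see \cite{Nag61, GH, HH}). Dolgopyat and Hafouta
\cite{DH} treated uniformly elliptic inhomogeneous chains, with no restriction on how
slowly $\sig_n$ diverges.

\subsection{Main results: a short proof of the non-uniform estimates}
We are interested in bounds that improve as $|x|$ grows.

\begin{definition}
The sequence $W_n$ satisfies a non-uniform Berry-Esseen bound with power $s$ if
$$
\sup_{n}\,\sup_{x\in\bbR}\ \sig_n(1+|x|)^{s}\left|\bbP(W_n\leq x)-\Phi(x)\right|<\infty.
$$
\end{definition}

For independent summands we refer to \cite{Nag65, Petrov}, and for recent results
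under conditions on dependence coefficients to \cite{Jirak}. Hafouta
\cite[Theorem 5]{Haf} obtained the power $m$ from a single hypothesis on $m+1$
derivatives of the logarithmic characteristic function (Assumption \ref{Ass} below).
His applications include classes of Markov chains, dynamical systems and products of
random matrices.

The argument in \cite{Haf} first reduces to the self-normalized case. It then builds
an Edgeworth approximation of order $m-2$ and estimates it separately at frequencies
below and above $\sig_n^{1/3}$. These estimates are inserted into the weighted
smoothing inequality \cite[Ch.~VI, Lemma 8]{Petrov}, and at the end the Edgeworth
terms are removed. The estimates have further uses \cite{HafEdge}, but we show that
the theorem itself requires none of these steps. Our proof runs as follows.
\begin{itemize}
\item By monotonicity, the distribution function of $W_n$ lies between the primitives
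of two signed densities whose Fourier transforms vanish outside an interval of length
$O(\sig_n)$.
\vskip0.1cm
\item By the product rule, these transforms and their first $m+1$ derivatives are
within $O(\sig_n^{-1})$ of the Gaussian ones in $L^1$.
\vskip0.1cm
\item By Fourier inversion, both densities are within
$O(\sig_n^{-1}(1+|x|)^{-m-1})$ of $\varphi(x)$. Integrating over a tail gives the
theorem.
\end{itemize}
Nothing beyond calculus and the elementary properties of the Fourier transform is used.

Several ingredients come from earlier work. One-sided smoothing with a compactly
supported Fourier transform is due to Bohman \cite{Bohman} and Prawitz \cite{Prawitz}
(see also \cite{Vaaler}). The kernel below, a symmetric density times a linear
function, is of the kind used in \cite[Section 5]{Pin1}. The sign condition
$yk(y)\geq0$ appears in Debruyne's work on Tauberian theorems, where it also gives a
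short proof of the uniform Berry-Esseen inequality \cite[Section 3]{Deb}. Local limit
theorems for sums smoothed by a noise with compactly supported characteristic function
were proved in \cite{BM}, and it is classical that derivatives of the characteristic
function yield weighted bounds on densities \cite[Ch.~VII]{Petrov}.

The closest method is that of Pinelis \cite{Pin1, Pin2}, who derived Nagaev's bound
for iid summands from one-sided smoothing and derivatives of the characteristic
function. His inequalities, like Petrov's, invert the distribution function. They
therefore involve integrals with the singular factor $1/t$, which would remain even if
one applied them without Edgeworth terms. Our observation is that Assumption \ref{Ass}
controls one derivative more than the power to be proved, so that one can invert the
density instead and integrate afterwards. No singular integral then occurs, and there
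is no smoothing error to estimate separately.

\section{Main abstract result}\label{Main}
Throughout, $S_n$ is centered, $0<\sig_n=\|S_n\|_{L^2}<\infty$ and $\sig_n\to\infty$.
We fix real sequences $A_n=O(1)$ and $B_n=\sig_n+O(1)$ with $B_n\neq0$, and from now on
$$
W_n=\frac{S_n-A_n}{B_n},\qquad F_n(x)=\bbP(W_n\leq x),\qquad
\Lambda_n(t)=\ln\bbE[e^{itS_n/\sig_n}]+t^2/2 .
$$
The logarithm is the continuous branch with $\Lambda_n(0)=0$. The following hypothesis
is the one of \cite{DH, Haf}. It includes the existence of $\Lambda_n$ and of its
derivatives on the intervals in question.

\begin{assumption}\label{Ass}
There are an integer $m\geq2$ and positive constants $C_j,\ve_j$, $3\leq j\leq m+1$,
such that for every $n$ and each of these $j$,
\begin{equation}\label{Growth}
|\Lambda_n^{(j)}(t)|\leq C_j\sig_n^{-(j-2)}\qquad\text{whenever }|t|\leq\ve_j\sig_n .
\end{equation}
\end{assumption}

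Our goal is a new proof of the following result.

\begin{theorem}[{\cite[Theorem 5]{Haf}}]\label{BE}
If Assumption \ref{Ass} holds, then there is a constant $C$ such that for all $n$ and
all $x\in\bbR$,
$$
|F_n(x)-\Phi(x)|\leq C\sig_n^{-1}(1+|x|)^{-m}.
$$
Consequently $\|F_n-\Phi\|_{L^p(dx)}=O(\sig_n^{-1})$ whenever $p>1/m$.
\end{theorem}

The method also gives a complement, which plays no role in the proof of Theorem \ref{BE}.

\begin{theorem}\label{BE+}
If Assumption \ref{Ass} holds, then there is a constant $C'$ such that for all $n$ and
all $x\in\bbR$,
$$
|F_n(x)-\Phi(x)|\leq C'\sig_n^{-1}(1+|x|)^{-m-1}\ln(2+|x|).
$$
\end{theorem}

Thus every power $s<m+1$ is attained. In Section \ref{IID} we show that powers $s>m+1$
can fail. We make no claim about $s=m+1$.

\subsection{Gaussian estimates of expectations}
As in \cite[Corollary 6]{Haf}, Theorem \ref{BE} controls expectations of unbounded
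functions.

\begin{corollary}
Let Assumption \ref{Ass} hold, and let $h:\bbR\to\bbR$ be locally absolutely continuous
with $H_m=\int|h'(x)|(1+|x|)^{-m}dx<\infty$. Then, with $C$ as in Theorem \ref{BE},
$$
\left|\bbE[h(W_n)]-\int h(x)\varphi(x)dx\right|\leq CH_m\sig_n^{-1}.
$$
This applies to $h(x)=|x|^q$ for real $0<q<m$, and to $h(x)=x^q$ for integers $0<q<m$.
\end{corollary}

\begin{proof}
By Theorem \ref{BE} both tails of $F_n$ are $O((1+|x|)^{-m})$, so Fubini's theorem gives
$$
\bbE[h(W_n)]=h(0)+\int_0^\infty h'(x)(1-F_n(x))dx-\int_{-\infty}^0h'(x)F_n(x)dx.
$$
Subtract the same identity for $\Phi$ and apply Theorem \ref{BE} again.
\end{proof}

\section{Proof of Theorem \ref{BE}}
We write $\hat q(t)=\int e^{itx}q(x)dx$ and $f_n(t)=\bbE[e^{itW_n}]$. The notation
$U\lesssim V$ means that $U/V$ is bounded by a constant independent of $n$, $t$ and $x$.
Note that $\inf_n\sig_n>0$, so $\sig_n^{-r}\lesssim\sig_n^{-1}$ for each $r\geq1$.

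\subsection{The signed densities and their Fourier transforms}
Fix a nonzero, real, even function $\psi\in C_c^\infty(-\frac12,\frac12)$. Then
$\rho=\hat\psi^2/\int\hat\psi^2$ is an even Schwartz probability density, and $\hat\rho$
is a multiple of $\psi*\psi$ (this standard construction is also used in \cite{Ver}). Put
$$
k(y)=y\rho(y-1).
$$
Since $\rho(y-1)$ is a probability density with mean $1$, and
$\hat k(t)=-i\big(e^{it}\hat\rho(t)\big)'$, we have
\begin{equation}\label{Kernel}
\int k(y)dy=1,\qquad yk(y)\geq0,\qquad \hat k\in C_c^\infty(-1,1).
\end{equation}
For real $\del\neq0$ define
$$
p_{n,\del}(x)=\frac1{|\del|}\,\bbE\Big[k\Big(\frac{x-W_n}{\del}\Big)\Big],\qquad
G_{n,\del}(x)=\int_{-\infty}^xp_{n,\del}(y)dy .
$$
The function $p_{n,\del}$ is continuous and integrable. For bounded measurable $h$,
Fubini's theorem gives $\int hp_{n,\del}=\int\bbE[h(W_n+\del y)]k(y)dy$. In particular
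$\int p_{n,\del}=1$, and
\begin{equation}\label{Conv}
G_{n,\del}(x)=\int F_n(x-\del y)k(y)dy,\qquad \hat p_{n,\del}(t)=\hat k(\del t)f_n(t).
\end{equation}
We need two facts about these functions. They are proved in Section \ref{Props}.

\begin{proposition}\label{P1}
For every $\del>0$ we have $G_{n,\del}\leq F_n\leq G_{n,-\del}$ on $\bbR$.
\end{proposition}

\begin{proposition}\label{P2}
Under Assumption \ref{Ass} there are $\ve,c>0$ such that, for $\del=\pm(\ve\sig_n)^{-1}$,
the function $D(t)=\hat p_{n,\del}(t)-e^{-t^2/2}$ is $m+1$ times differentiable on $\bbR$ and
$$
|D^{(j)}(t)|\lesssim\sig_n^{-1}e^{-ct^2},\qquad t\in\bbR,\quad 0\leq j\leq m+1.
$$
\end{proposition}

\subsection{Proof of Theorem \ref{BE} relying on Propositions \ref{P1} and \ref{P2}}
Let $\del=\pm(\ve\sig_n)^{-1}$. Fourier inversion and $j$ integrations by parts give
\begin{equation}\label{Inv}
(ix)^j\big(p_{n,\del}(x)-\varphi(x)\big)=\frac1{2\pi}\int e^{-itx}D^{(j)}(t)dt,
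\qquad 0\leq j\leq m+1 .
\end{equation}
(By Proposition \ref{P2}, the functions $D,\dots,D^{(m)}$ are Lipschitz and vanish at
infinity.) Taking $j=0$ and $j=m+1$, we obtain
$$
|p_{n,\del}(x)-\varphi(x)|\lesssim\sig_n^{-1}(1+|x|)^{-m-1}.
$$
As $p_{n,\del}-\varphi$ has integral zero, $G_{n,\del}(x)-\Phi(x)$ equals both
$\int_{-\infty}^x(p_{n,\del}-\varphi)$ and $-\int_x^\infty(p_{n,\del}-\varphi)$. Hence
$$
|G_{n,\del}(x)-\Phi(x)|\leq\int_{|y|\geq|x|}|p_{n,\del}(y)-\varphi(y)|dy
\lesssim\sig_n^{-1}(1+|x|)^{-m}.
$$
This holds for both signs of $\del$, so by Proposition \ref{P1} it holds with $F_n$ in
place of $G_{n,\del}$. The $L^p$ estimate follows because $(1+|x|)^{-mp}$ is integrable
when $p>1/m$. \qed

\subsection{Proof of Propositions \ref{P1} and \ref{P2}}\label{Props}

\begin{proof}[Proof of Proposition \ref{P1}]
By \eqref{Kernel} and \eqref{Conv}, for every $\del\neq0$,
$$
F_n(x)-G_{n,\del}(x)=\int\big(F_n(x)-F_n(x-\del y)\big)k(y)dy .
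$$
Where they are nonzero, the first factor has the sign of $\del y$ and the second has the
sign of $y$. So the integral is nonnegative if $\del>0$ and nonpositive if $\del<0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Put $a_n=A_n/B_n$ and $b_n=\sig_n/B_n$. Then $|a_n|+|1-b_n^2|\lesssim\sig_n^{-1}$, and
$|b_n|$ is bounded and bounded away from zero. Choose $\ve>0$ with
$\ve\sup_n|b_n|\leq\min(\ve_3,\dots,\ve_{m+1},1/C_3)$. For $|t|\leq\ve\sig_n$ we have
$f_n(t)=e^{L(t)-t^2/2}$, where
$$
L(t)=\Lambda_n(b_nt)-ia_nt+(1-b_n^2)t^2/2 .
$$
Since $S_n/\sig_n$ has mean $0$ and variance $1$, we have
$\Lambda_n(0)=\Lambda_n'(0)=\Lambda_n''(0)=0$. Integrating \eqref{Growth} with $j=3$
therefore gives $|\Lambda_n^{(r)}(b_nt)|\leq C_3\sig_n^{-1}|b_nt|^{3-r}/(3-r)!$ for
$r=0,1,2$. In particular $|\Lambda_n(b_nt)|\leq b_n^2t^2/4$. Using \eqref{Growth} itself
for the higher derivatives, we conclude that for $|t|\leq\ve\sig_n$,
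\begin{equation}\label{Lbound}
|e^{L(t)}|\leq e^{\theta t^2},\qquad
|L^{(j)}(t)|\lesssim\sig_n^{-1}(1+t^2),\quad 1\leq j\leq m+1,
\end{equation}
where $\theta=\max\big(0,\frac12-\frac14\inf_nb_n^2\big)<\frac12$.

Now write $D(t)=e^{-t^2/2}(u(t)-1)$. By \eqref{Kernel} and \eqref{Conv}, $u$ is supported
in a compact subset of $(-\ve\sig_n,\ve\sig_n)$, and on this interval
$u(t)=\hat k(\del t)e^{L(t)}$. By the product rule, for $1\leq j\leq m+1$ the derivative
$u^{(j)}(t)$ is a sum of boundedly many terms
$$
e^{L(t)}\,\del^r\hat k^{(r)}(\del t)\,L^{(j_1)}(t)\cdots L^{(j_l)}(t),
\qquad r+j_1+\dots+j_l=j,
$$
with $r,l\geq0$ and $j_1,\dots,j_l\geq1$. Each of them contains at least one factor
$\del$ or one derivative of $L$. As $|\del|\lesssim\sig_n^{-1}$, \eqref{Lbound} gives
$$
|u^{(j)}(t)|\lesssim\sig_n^{-1}(1+t^2)^{j}e^{\theta t^2},\qquad t\in\bbR,\quad 1\leq j\leq m+1.
$$
Since $u(0)=1$, integrating the case $j=1$ gives
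$|u(t)-1|\lesssim\sig_n^{-1}|t|(1+t^2)e^{\theta t^2}$. Finally, the derivatives of
$e^{-t^2/2}$ are polynomials times $e^{-t^2/2}$. One more use of the product rule bounds
$|D^{(j)}(t)|$, $0\leq j\leq m+1$, by $\sig_n^{-1}e^{-(1/2-\theta)t^2}$ times a fixed
polynomial in $|t|$. So any $c\in(0,\frac12-\theta)$ will do.
\end{proof}

This completes the proof of Theorem \ref{BE}.

\subsection{The extra power: proof of Theorem \ref{BE+}}
For $|x|\leq1$ we use Theorem \ref{BE}. Let $x\geq1$ and $\del=\pm(\ve\sig_n)^{-1}$. We
integrate \eqref{Inv} before taking absolute values. With $j=m+1$, Fubini's theorem gives
$$
\Phi(x)-G_{n,\del}(x)=\frac{1}{2\pi i^{m+1}}\int D^{(m+1)}(t)J_x(t)dt,\qquad
J_x(t)=\int_x^\infty\frac{e^{-ity}}{y^{m+1}}dy .
$$
Clearly $|J_x(t)|\leq x^{-m}$, and one integration by parts gives
$|J_x(t)|\leq2x^{-m-1}/|t|$. Thus
$$
|G_{n,\del}(x)-\Phi(x)|\lesssim\sig_n^{-1}x^{-m-1}\int e^{-ct^2}\min(x,|t|^{-1})dt
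\lesssim\sig_n^{-1}x^{-m-1}\ln(2+x).
$$
For $x\leq-1$ we integrate over $(-\infty,x]$ instead. Proposition \ref{P1} transfers the
bound to $F_n$. \qed

\section{Examples}

\subsection{Weakly dependent sequences}
The hypothesis is the same as in \cite{Haf}, so Theorems \ref{BE} and \ref{BE+} apply to
every model for which it is verified in \cite[Sections 4 and 5]{Haf}. We recall one common
way of checking it. Suppose that on a fixed complex disc $|z|<r$ we have
$\bbE[e^{zS_n}]=e^{\Gamma_n(z)}$, with $\Gamma_n$ analytic, $\Gamma_n(0)=0$ and
$|\Gamma_n|\leq K\sig_n^2$. For $j\geq3$ we have
$\Lambda_n^{(j)}(t)=(i/\sig_n)^{j}\Gamma_n^{(j)}(it/\sig_n)$. Cauchy's estimates then give
\eqref{Growth} with $\ve_j=r/2$, for every $m$.

\subsection{Independent summands: powers above $m+1$ can fail}\label{IID}
Let $X_1,X_2,\dots$ be iid and symmetric, with $\bbP(X_1>y)=y^{-m-1}(\ln y)^{-2}$ for
large $y$. Put $S_n=X_1+\dots+X_n$, $A_n=0$ and $B_n=\sig_n$. Since
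$\bbE[|X_1|^{m+1}]<\infty$, the function $\lambda(t)=\ln\bbE[e^{itX_1}]$ is of class
$C^{m+1}$ near the origin. For $3\leq j\leq m+1$ we have
$\Lambda_n^{(j)}(t)=n\sig_n^{-j}\lambda^{(j)}(t/\sig_n)$, and $\sig_n^2=n\bbE[X_1^2]$, so
Assumption \ref{Ass} holds. On the other hand, $S_n-X_1$ is symmetric and independent of
$X_1$, whence
$$
1-F_n(x)\geq\tfrac12\bbP(X_1>\sig_nx).
$$
Therefore $x^s|F_n(x)-\Phi(x)|\to\infty$ as $x\to\infty$, for every $n$ and every $s>m+1$.

\end{document}
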